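# Tight Learning-Time Guarantees for Incremental Model-based Learners With Any Count-Based Bonus

Claude

*Autonomous unpublished manuscript*

## Abstract

RTDP-RMAX and RTDP-IE learn a discounted Markov Decision Process with one Bellman backup per timestep. Strehl, Li and Littman (2006) bounded the sample complexity of both by $\tilde O(S^2AH^6/\epsilon^3)$, where $H=1/(1-\gamma)$. We analyze the whole family of such learners, in which the exploration bonus is any nonincreasing function of the visit count. Up to logarithmic factors, a bonus gives a PAC learner exactly when it stays above an explicit curve, and the sample complexity is then determined by the area under the bonus. In particular, the bound for RTDP-IE improves to $\tilde O(SAH^4/\epsilon^2)$. For RTDP-RMAX as originally analyzed, with a model that is frozen once a pair is known, the exact rate is $\tilde\Theta(S^2AH^4/\epsilon^2+SAH^5/\epsilon^3)$. It drops to $\tilde\Theta(SAH^5/\epsilon^3)$ if the model keeps being refined.

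## 1 Introduction

An incremental model-based learner estimates a model of its environment but never solves it. After each action it backs up one action value, adding a bonus that depends on how often the action has been tried. Strehl et al. (2006) introduced two such learners, RTDP-RMAX and RTDP-IE, and showed that each fails to be $\epsilon$-optimal on at most $\tilde O(S^2AH^6/\epsilon^3)$ timesteps. Later work obtained better rates by designing other algorithms. We ask instead which bonuses work at all, and what each of them costs.

Theorem 1 answers both questions. Up to logarithmic factors, the bonus after $k$ tries must be at least $\min\{H/\sqrt k,\ H^2/(\epsilon k)\}$ until $k$ reaches $H^3/\epsilon^2$. Any such bonus has sample complexity $SAH/\epsilon$ times its area above a level of order $\epsilon/H$. Theorem 2 gives the exact rate, in all four parameters, of the version of RTDP-RMAX that Strehl et al. analyzed. The main consequences are as follows.

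| Learner | Strehl et al. (2006) | This paper |
|---|---|---|
| RTDP-RMAX, frozen model | $\tilde O(S^2AH^6/\epsilon^3)$ | $\tilde\Theta(S^2AH^4/\epsilon^2+SAH^5/\epsilon^3)$ |
| RTDP-RMAX, model never frozen | not analyzed | $\tilde\Theta(SAH^5/\epsilon^3)$ |
| RTDP-IE, frozen model | $\tilde O(S^2AH^6/\epsilon^3)$ | $\tilde O(SAH^4/\epsilon^2)$ |
| RTDP-IE, model never frozen | not analyzed | $\tilde\Theta(SAH^4/\epsilon^2)$ |
| Bonus $\beta/k^\alpha$, $\frac12\le\alpha\le1$, never frozen | not analyzed | $\tilde\Theta(SAH^{2+1/\alpha}/\epsilon^2)$ |

The lower bounds hold for every setting of the exploration parameter, under the conventions of Section 3.

## 2 Definitions and Notation

We consider an MDP with $S$ states, $A$ actions, rewards in $[0,1]$ and discount factor $\gamma<1$. Let $H=1/(1-\gamma)$. The optimal value functions are $V^*$ and $Q^*$, and $\pi^*$ is an optimal policy. For a pair $x=(s,a)$, the mean reward is $R(x)$. The mean and variance of a function $f$ of the next state are $T_xf$ and $\sigma_x^2(f)$.

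We regard the outcomes of each pair as an i.i.d. list drawn in advance, independently across pairs. The empirical estimates from the first $k$ entries are $\hat R_{x,k}$ and $\hat T_{x,k}$. We write $y_+=\max\{y,0\}$. A tilde hides powers of $\ln(2SAH^2/(\epsilon\delta))$.

We use a standard form of Bernstein's inequality. If $X_1,X_2,\dots$ are independent, have mean zero and satisfy $X_i\le1/\theta$, then with probability at least $1-e^{-z}$,

$$\sum_{i\le k}X_i\le\theta\sum_{i\le k}EX_i^2+z/\theta\qquad\text{for all }k.\tag{1}$$

This follows from $e^y\le1+y+y^2$ for $y\le1$ and the maximal inequality for nonnegative supermartingales.

## 3 Problem Definition

A deterministic learner follows one infinite trajectory $x_t=(s_t,a_t)$. Let $\mathcal A_t$ be its non-stationary policy at time $t$, and let $E_t$ condition on the history through $x_t$. Put $\Delta_t=V^*(s_t)-Q^*(x_t)$ and $g_t=V^*(s_t)-V^{\mathcal A_t}(s_t)\in[0,H]$. Then

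$$g_t=\Delta_t+\gamma E_tg_{t+1}=E_t\sum_{j\ge0}\gamma^j\Delta_{t+j}.\tag{2}$$

For $0<\epsilon\le H$, timestep $t$ is a *mistake* if $g_t>\epsilon$. The *sample complexity* is the number of mistakes (Kakade, 2003).

Our upper bounds hold on every MDP with probability at least $1-\delta$, under any deterministic tie-breaking rule.

Our lower bounds assume that $\epsilon\le1$, that $S$, $A$ and $H$ exceed an absolute constant, and that ties go to the lowest-numbered action. A lower bound of $N$ means that on some MDP the learner makes at least $N$ mistakes with probability at least $1/2$. The sample complexity is *unbounded* if this holds for every $N$.

## 4 Reinforcement-Learning Algorithms

### 4.1 Bonus Learners

**Definition 1** *A bonus learner has a bonus $b:\{1,2,\dots\}\to[0,H]$, a model cap $M\le\infty$ and a tolerance $\epsilon_1\in[0,\epsilon/H]$. The backup of a pair $x$ that has been tried $n\ge1$ times is*

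$$\mathcal BV(x)=\hat R_{x,k}+\gamma\hat T_{x,k}V+b(n),\qquad k=\min\{n,M\}.$$

*The learner starts from $Q_1\equiv H$, sets $V_t(s)=\max_aQ_t(s,a)$, acts greedily, and obeys two rules.*

1. *An action value changes only by being lowered to its current backup.*
2. *$Q_{t+1}(x_t)\le\mathcal BV_t(x_t)+\epsilon_1$, where the count includes timestep $t$.*

The incremental implementation computes only the backup of $x_t$, and accepts it if it lowers the value by at least $\epsilon_1$. The definition also permits further backups between actions, including an infinite sequence of them.

### 4.2 RTDP-RMAX and RTDP-IE

RTDP-RMAX has $b(k)=H$ for $k<m$ and $b(k)=0$ for $k\ge m$. Strehl et al. analyze the case $M=m$, which we call *frozen*. Running the same backups to convergence gives $R_{\max}$ (Brafman & Tennenholtz, 2002), which is therefore also a bonus learner.

RTDP-IE has $b(k)=\beta/\sqrt k$. In the version that Strehl et al. analyze, $M$ is finite and the bonus becomes $\epsilon_1$ from $k=M$ on. We truncate all bonuses at $H$, which does not affect any update.

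### 4.3 Related Algorithms

MoRmax (Szita & Szepesvári, 2010) re-estimates its model and attains $\tilde O(SAH^6/\epsilon^2)$. Lattimore and Hutter (2012) prove a lower bound of $\Omega(SAH^3/\epsilon^2)$ for all learners, and match it up to logarithms when each pair has two successors. Zhang et al. (2021) match it for $\epsilon\le1/\mathrm{poly}(S,A,H)$. They also obtain $\tilde O(SAH^{5.5}/\epsilon^2)$, the best published bound known to us that is linear in $S$ at every accuracy. The recent model-based analyses of Ma and Lee (2026) and Zamir et al. (2026) retain lower-order terms quadratic in $S$.

On the negative side, Kolter and Ng (2009) show that a bonus decaying faster than $1/\sqrt k$, with a fixed coefficient, fails for small enough $\epsilon$. To our recollection, Li (2009) showed that $R_{\max}$ needs a cubic dependence on $1/\epsilon$.

Our upper bounds build on several earlier ideas.

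- The $1/k$ bonus, and approximate optimism proved through (1) and a quadratic correction, are due to Lee and Oh (2025) in the episodic setting.
- Zhang et al. (2021) reduce sample complexity to clipped Bellman residuals.
- Efroni et al. (2019) charge the cost of one-step planning to the decrease of the estimates.
- The total-variance argument comes from Lattimore and Hutter (2012) and Azar et al. (2013).
- Zhang et al. (2024) save a factor of $S$ by a union bound taken jointly over all pairs. They enumerate visitation profiles under full planning, whereas we enumerate decreasing sequences of value functions.

## 5 Theoretical Analysis

We state the results, develop a general framework, and then apply it to bonus learners. The lower bounds are proved in Section 6.

### 5.1 Which Bonuses Learn Efficiently

Set

$$u=\frac{\epsilon}{150},\qquad\eta=\frac uH,\qquad\lambda=\frac u{H^2},\qquad L=\left\lceil\frac{2H}{\sqrt u}\right\rceil,$$

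$$\beta_0=\frac{4\iota}\lambda,\qquad m_0=\left\lceil\frac{\beta_0}\eta\right\rceil,\qquad M_0=m_0+\left\lceil\frac{10HS\iota}\eta\right\rceil.$$

Here $\iota$ is the least positive integer with $e^\iota\ge20SAM_0(L+1)/\delta$. Thus $\iota=\tilde O(1)$, $m_0=\tilde O(H^3/\epsilon^2)$ and $M_0=\tilde O(H^3/\epsilon^2+SH^2/\epsilon)$.

**Definition 2** *A bonus is admissible if $b(k)\ge\min\{H,\ H\sqrt{2\iota/k},\ \beta_0/k\}$ for all $k<m_0$. Its area above $y$ is $\mathrm{Ar}(b,y)=\sum_{k\ge1}(b(k)-y)_+$. The critical bonus is*

$$b^*(k)=\min\{H/\sqrt k,\ H^2/(\epsilon k)\}.$$

Admissibility asks for at most $O(\iota)\,b^*(k)$, over the range $k=O(\iota H^3/\epsilon^2)$. Part (c) below therefore shows that it is necessary up to logarithmic factors.

**Theorem 1** *There is an absolute constant $c>0$ such that the following hold for $\epsilon\le1$ and every bonus learner with nonincreasing $b$, $M\ge M_0$ and $\epsilon_1\le\eta$.*

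*(a) If $b$ is admissible, the sample complexity is $\tilde O\big(\frac{SAH}\epsilon\,\mathrm{Ar}(b,\frac{\epsilon}{150H})\big)$.*

*(b) If $b$ is admissible, the sample complexity is $\tilde\Omega\big(\frac{SAH}\epsilon\,\mathrm{Ar}(b,\frac{400\epsilon}H)\big)$.*

*(c) If $b(k)\le c\,b^*(k)$ for some $k\le cH^3/\epsilon^2$, the sample complexity is unbounded.*

**Theorem 2** *Consider frozen RTDP-RMAX or $R_{\max}$, and let*

$$N^*=\frac{S^2A}{\epsilon^2(1-\gamma)^4}+\frac{SA}{\epsilon^3(1-\gamma)^5}.$$

*(a) With $m=M_0$ and $\epsilon_1\le\eta$, the sample complexity is $\tilde O(N^*)$ for every $\epsilon\le H$.*

*(b) For every $m$, the sample complexity is $\tilde\Omega(N^*)$.*

### 5.2 General Framework

The following proposition replaces Proposition 1 of Strehl et al. It charges a timestep only for the part of its Bellman residual that variance cannot absorb. Put $W_t=V_t-V^*$ and

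$$\rho_t=\Big[Q_t(x_t)-R(x_t)-\gamma T_{x_t}V_t-\gamma\lambda\sigma^2_{x_t}(V^*)-\frac{\gamma\,\sigma^2_{x_t}(W_t)}{5H}-6\eta\Big]_+.$$

**Proposition 1** *Let a greedy learner have $H\equiv Q_1\ge Q_2\ge\dots\ge0$, and let $Z$ be a number. Suppose that, with probability at least $1-\delta/2$, we have $W_t\ge-5u$ for all $t$ and $\sum_t\rho_t\le Z$. Then, with probability at least $1-\delta$, the number of mistakes is $O\big(\frac{H(Z+SH)}\epsilon\ln\frac2\delta\big)$.*

**Proof:** Let $\tau$ be the first $t$ at which $W_t\ge-5u$ fails or $\sum_{j\le t}\rho_j>Z$. This is a stopping time, and $\Pr(\tau<\infty)\le\delta/2$.

Fix $t<\tau$ and drop the subscript $x_t$. The vector $Y_t=W_t+5u$ has entries in $[0,2H]$. The number $Y_t(s_t)+\Delta_t=Q_t(x_t)-Q^*(x_t)+5u$ lies in the same interval. By the definition of $\rho_t$,

$$Y_t(s_t)+\Delta_t\le\gamma TY_t+\frac{\gamma\sigma^2(Y_t)}{5H}+\zeta_t,\qquad\zeta_t=\rho_t+11\eta+\gamma\lambda\sigma^2(V^*).$$

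Let $f(y)=y+y^2/H$. On $[0,2H]$ its slope lies in $[1,5]$, and $f(\gamma y)\le\gamma f(y)$. Also $Tf(Y_t)=f(TY_t)+\sigma^2(Y_t)/H$. Applying $f$ to the last display therefore gives

$$f(Y_t(s_t))+\Delta_t\le\gamma Tf(Y_t)+5\zeta_t.\tag{3}$$

For all $t$, define

$$\Psi_t=\big(f(Y_t(s_t))+g_t\big)\mathbf 1[t<\tau],\qquad z_t=5\rho_t\mathbf 1[t<\tau]+5\|V_t-V_{t+1}\|_1+7H\,\mathbf 1[\tau=t+1].$$

For $t<\tau$, the quantity $f(Y_t(s_{t+1}))+g_{t+1}$ is at most $7H$. If $t+1<\tau$, it is also at most $\Psi_{t+1}+5\|V_t-V_{t+1}\|_1$. So (2) and (3) give, for every $t$,

$$\Psi_t\le55\eta+5\lambda\gamma\sigma^2_{x_t}(V^*)+E_t[z_t+\gamma\Psi_{t+1}].\tag{4}$$

Since $0\le V^*(s_t)-\gamma T_{x_t}V^*\le1+\Delta_t$, we have

$$\gamma\sigma_{x_t}^2(V^*)\le\gamma T_{x_t}(V^{*2})-V^*(s_t)^2+2H(1+\Delta_t).\tag{5}$$

Telescoping (5) yields $E_t\sum_j\gamma^{j+1}\sigma^2_{x_{t+j}}(V^*)\le2H(H+g_t)\le4H^2$. Iterating (4) now gives

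$$\Psi_t\le75u+G_t=\epsilon/2+G_t,\qquad G_t=E_t\sum_{j\ge0}\gamma^jz_{t+j}.$$

Call $t$ *flagged* if $G_t>\epsilon/2$. Every mistake before $\tau$ is flagged.

On every trajectory, $\sum_tz_t\le Z':=5Z+12SH$. Hence, from any stopping time on, the conditional expected number of flagged steps is at most $2HZ'/\epsilon$. Let $n_0=\lceil4HZ'/\epsilon\rceil$. Markov's inequality, applied at the flagged steps numbered $1,n_0+1,2n_0+1,\dots$, shows that more than $jn_0$ steps are flagged with probability at most $2^{-j}$. Take $j=\lceil\log_2(2/\delta)\rceil$. □

### 5.3 Bonus-Learner Analysis

We begin with approximate optimism.

**Proposition 2** *Let $b$ be admissible and $M\ge m_0$. With probability at least $1-\delta/4$, we have $W_t\ge-5u$ for all $t$, and for all $x$ and $k$,*

$$\hat R_{x,k}+\gamma\hat T_{x,k}V^*-Q^*(x)\le\gamma\lambda\sigma_x^2(V^*)+\eta+\beta_0/k.\tag{6}$$

**Proof:** Let $U=V^*+\lambda V^{*2}-5u$, so that $V^*-5u\le U\le V^*$. For $x=(s,\pi^*(s))$, inequality (5) with zero gap gives

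$$R(x)+\gamma T_xU-U(s)\ge\gamma\lambda\sigma_x^2(V^*)+3\eta.\tag{7}$$

Let $F$ be $V^*$ or $U$, and let $(r,s')$ be an outcome of any pair $x$. The variable $r+\gamma F(s')$ lies in an interval of length $2H$. As $U$ is a $(1+2\eta)$-Lipschitz function of $V^*$, this variable has variance at most $\frac12+4\gamma\sigma_x^2(V^*)$.

Apply (1) with $\theta=\lambda/4$ and $z=\iota$. This gives (6), and the same bound on the downward deviation for $F=U$. By Hoeffding's inequality, the latter deviation is also at most $H\sqrt{2\iota/k}$ for all $k<m_0$. The total failure probability is at most $3SAm_0e^{-\iota}\le\delta/4$.

We claim that $Q(s,\pi^*(s))\ge U(s)$ at all times. This is true initially. While it holds we have $V\ge U$, and a backup of $(s,\pi^*(s))$ is then at least $U(s)$:

- If the bonus is $H$, the backup is at least $H$.
- If $k\ge m_0$, then $\beta_0/k\le\eta$, and the slack in (7) covers the deviation.
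- Otherwise the bonus is at least $\min\{H\sqrt{2\iota/k},\beta_0/k\}$, and together with the slack it covers the deviation. □

It remains to control the model's error on $W_t$, which depends on the data. Define

$$\mathcal E_x(k,W)=(\hat T_{x,k}-T_x)W-\frac{\sigma_x^2(W)}{5H}.$$

Covering all vectors $W$ separately for each pair would cost a factor of $S$ per pair. Because $W_t$ only decreases, the pairs can share one cover.

**Proposition 3** *With probability at least $1-\delta/4$, the following hold for all vectors in $[-H,H]^S$.*

*(a) $\mathcal E_x(k,W)\le2\eta$ for all $x$, all $W$ and all $k\ge M_0$.*

*(b) For all distinct pairs $x_1,\dots,x_J$, all $k_1,\dots,k_J<M_0$ and all $W^1\ge\dots\ge W^J$,*

$$\sum_jk_j\big(\mathcal E_{x_j}(k_j,W^j)-\eta\big)_+\le5H\iota(SA+SL+1).$$

**Proof:** Let $h=\sqrt u$, and first consider vectors in the grid $\{0,h,\dots,Lh\}^S$. As $Lh\le3H$, inequality (1) applies with $\theta=1/(5H)$.

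Take $z=2S\iota$ and a union bound over the $SA(L+1)^S$ choices of a pair and a grid vector $w$. Except with probability $SAe^{-\iota}$, we get $\mathcal E_x(k,w)\le10HS\iota/k\le\eta$ for all $k\ge M_0$.

Next, there are at most $(SAM_0+1)^{SA}\le e^{\iota SA}$ lists $(x_j,k_j)_{j\le J}$. A nonincreasing sequence $w^1,\dots,w^J$ of grid vectors is determined by recording, for each state and each positive level, how many terms reach that level. So there are at most $(SA+1)^{SL}\le e^{\iota SL}$ such sequences.

For a fixed list and sequence, the samples involved are independent. Apply (1) to all of them together, with $z=\iota(SA+SL+1)$. Except with probability $e^{-\iota}$, every list and sequence satisfies $\sum_jk_j\mathcal E_{x_j}(k_j,w^j)\le5Hz$.

For a general $W$, let $\tilde W=h\lfloor(W+H)/h+\omega\rfloor$ coordinatewise, with a single $\omega$ uniform on $[0,1)$. This rounding lands in the grid, preserves order, and has mean $W+H$. Consequently $E_\omega\sigma_x^2(\tilde W)\le\sigma_x^2(W)+h^2/4$, and

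$$\mathcal E_x(k,W)\le E_\omega\,\mathcal E_x(k,\tilde W)+\eta.$$

Averaging the grid bounds over $\omega$ proves (a), and proves (b) without the positive parts. To obtain (b) itself, apply that inequality to the sublist of positive terms. □

**Proposition 4** *Let $b$ be admissible, not necessarily monotone. If $M\ge M_0$, $\epsilon_1\le\eta$ and $\epsilon\le H$, the sample complexity is*

$$\tilde O\left(\frac{SAH}\epsilon\,\mathrm{Ar}(b,\eta)+\frac{SAH^3}{\epsilon^2}+\frac{SH^3}{\epsilon^{3/2}}\right).$$

**Proof:** Work on the events of Propositions 2 and 3. Let $n_t$ be the count of $x_t$ including timestep $t$, and let $k_t=\min\{n_t,M\}$. Rule 2 of Definition 1 and (6) give

$$\rho_t\le\big(Q_t(x_t)-Q_{t+1}(x_t)\big)+(b(n_t)-\eta)_++\Big(\frac{\beta_0}{k_t}-\eta\Big)_++\big(\mathcal E_{x_t}(k_t,W_t)-2\eta\big)_+.$$

Summed over $t$, the first three terms are at most $SAH$, $SA\,\mathrm{Ar}(b,\eta)$ and $SA\beta_0(1+\ln m_0)$.

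The fourth term vanishes unless $k_t=n_t<M_0$. Fix $i$ and consider the timesteps of this kind with $2^i\le k_t<2^{i+1}$. Each pair has at most $2^i$ of them. For each pair, select the one at which the fourth term is largest. The pair's total is at most $k_t$ times the selected term.

Ordered by time, the selected vectors $W_t$ are nonincreasing, so Proposition 3(b) applies. Summing over $i$ bounds the total of the fourth term by $5H\iota(SA+SL+1)\log_2(2M_0)$. Proposition 1 completes the proof. □

### 5.4 RTDP-RMAX and RTDP-IE Analysis

An admissible bonus is at least $2u$ for $k\le H^2/u^2$, so $\mathrm{Ar}(b,\eta)=\Omega(H^2/\epsilon)$. For $\epsilon\le1$, the first term of Proposition 4 therefore dominates. This proves Theorem 1(a).

For every $\epsilon\le H$, the last two terms of Proposition 4 are $O(SAH^4/\epsilon^2)$. The RTDP-RMAX bonus is admissible when $m\ge m_0$, and its area is at most $Hm$. Taking $m=M=M_0$ proves Theorem 2(a). Taking $m=m_0$ and any $M\ge M_0$ gives $\tilde O(SAH^5/\epsilon^3)$.

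For RTDP-IE, take $\beta=H\sqrt{2\iota}$ and $M\ge M_0$. The bonus is admissible and has area at most $2\beta^2/\eta$, whether or not it is reset to $\epsilon_1$ at the cap. The sample complexity is $\tilde O(SAH^4/\epsilon^2)$.

## 6 Hard Instances

Throughout this section $b$ is nonincreasing and the lower-bound conventions of Section 3 are in force. MDPs with fewer than $S$ states are padded with unreachable states.

A *sink of level $v$* is a state in which every action pays $v$ and stays put with probability $1-\kappa$. With the remaining probability it moves according to a prescribed exit distribution. A *link of level $v$ to $y$* is an action that pays $v$ and moves to a sink of level $v$ with exit $y$. Identical links share a sink.

The optimal value of a sink is within $\kappa H^2$ of $vH$. Suppose $b(j)\le a\epsilon/H$ for all $j\ge j_0$. During the first stay in the sink, any play of an action with count at least $j_0$ and estimate above $vH+(a+2)\epsilon$ lowers that estimate by at least $\epsilon/H$. So if the first stay lasts more than $Aj_0+AH^2/\epsilon+1$ steps, then ever after

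$$V_t(\text{sink})\le vH+(a+2)\epsilon.\tag{8}$$

We take $\kappa$ so small that $\kappa H^2\le\epsilon/10$. Whenever we use (8), we also take it so small that all first stays are this long with probability at least $0.99$.

### 6.1 Large Bonuses

**Proposition 5** *If $b(k)\ge400\epsilon/H$ and $kb(k)\ge\epsilon$, then for any cap the sample complexity is $\Omega(SAH\,k\,b(k)/\epsilon)$.*

**Proof:** We distinguish two cases. If $b(k)\ge400\epsilon$ (case I), put $w=b(k)$. Otherwise (case II), put $w=\min\{b(k),1\}\ge b(k)/400$. Let $p=400\epsilon/(Hw)\le1$.

Every action at the start state $o$ pays 1. It stays at $o$ with probability $1-p$, and otherwise *lands* uniformly on one of $n=S-2$ further states. In each of those states, the last action pays 1 and returns to $o$. The other actions are *bad*. In case I they are links of level $1-w/H$ to $o$. In case II they pay $1-w$ and return to $o$. Their gap is at least $w/2$ in case I and equals $w$ in case II.

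In case I all rewards are at least $1-w/H$, so all estimates stay at least $H-w$. In case II, $V_t\equiv H$. Either way, a bad action tried at most $k$ times keeps the estimate $H$. A state with fewer than $(A-1)k$ visits therefore plays a bad action.

Let $N=\lfloor n(A-1)k/4\rfloor$. Until $2N$ landings have occurred, at least half of the $n$ states have fewer than $(A-1)k$ visits. Consider a timestep $t$ at $o$ before the $N$th landing.

In case I, $pH\le1$. The next landing has expected discount $\gamma p/(1-\gamma+\gamma p)\ge pH/4$. By (2), $g_t\ge pHw/16>\epsilon$.

In case II, let $J=\lceil pH\rceil\le2pH$. Since $kw\ge\epsilon$, we have $J\le N$. Each of the next $J$ landings has expected delay at most $2J/p\le4H$. By Jensen's inequality, its expected discount is at least $\gamma^{4H}\ge1/100$. Landing times are independent of landing places, so $g_t\ge Jw/200>\epsilon$.

Thus all such timesteps are mistakes. By Markov's inequality, there are at least $\lfloor N/(2p)\rfloor$ of them with probability at least $1/2$. □

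**Proof of Theorem 1(b):** Divide the indices with $b(k)>400\epsilon/H$ into $O(\log(H/\epsilon))$ groups, within each of which $b$ varies by a factor of at most two. If some group is infinite, Proposition 5 shows that the sample complexity is unbounded.

Otherwise, the sum of $b$ over a group is at most $2kb(k)$, where $k$ is its last index. Apply Proposition 5 at the last index of the group with the largest sum. If $kb(k)<\epsilon$ there, use $k=1$ instead, for which $b(1)=H$. □

### 6.2 Small Bonuses

**Proposition 6** *There are absolute constants $c>0$ and $k_0$ with the following property. If $b(k)\le c\,b^*(k)$ for some $k\le cH^3/\epsilon^2$, and $M\ge\max\{k,k_0\}$, then the sample complexity is unbounded.*

**Proof:** By Proposition 5, we may assume that $b(j)\le400\epsilon/H$ for all large $j$.

Let $c_1=10^{-5}$, let $k_0$ be large, and let $c$ be small in terms of both. Since $b$ is nonincreasing, we may replace $k$ by $\max\{k,k_0\}$ and assume

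$$k_0\le k\le c_1^2H^3/\epsilon^2,\qquad b(k)\le c_1b^*(k)/20.$$

Put $q=\min\{1,\ c_1^2H^2/(\epsilon^2k)\}$ and $D=H/\sqrt{qk}$. Then $q\ge1/H$, $qk\ge k_0$, $D\ge\epsilon/c_1$ and $b(k)\le qD/20$.

The MDP has $S-2$ identical *test states* and two sinks, of levels 0 and 1, which exit uniformly to the test states. In a test state, action 1 pays $1/2$. It stays with probability $1-q$ and moves to each sink with probability $q/2$. The other actions are *safe* self-loops paying $1/2-2\epsilon/H$.

The estimates of safe actions never fall below $H/2-2\epsilon$, and $V^*\ge H/2-\epsilon/10$ in test states. A deterministic learner that eventually plays only safe actions makes infinitely many mistakes. Otherwise, almost surely, it plays action 1 infinitely often in every test state. We show that with high probability this second alternative is impossible.

Fix a test state. Code the outcomes of action 1 as $X_i=+1,0,-1$ for the upper sink, staying, and the lower sink. Let $\bar X_j$ and $\hat q_j$ be the averages of the first $j$ values of $X_i$ and of $|X_i|$. Call the state *unlucky* if

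$$\bar X_j\le-\tfrac12\sqrt{q/k}\quad\text{and}\quad q/4\le\hat q_j\le4q\qquad\text{for all }j\in[k,2k].$$

By the Berry–Esseen theorem, $\sum_{i\le k}X_i\le-3\sqrt{qk}$ with probability at least $0.001$. By Kolmogorov's inequality, the partial sums of the next $k$ terms stay below $2\sqrt{qk}$ with probability at least $3/4$. The bounds on $\hat q_j$ fail with probability $e^{-\Omega(qk)}$. So each test state is independently unlucky with probability at least $1/2000$, and some state is unlucky with probability at least $0.9$. As $M\ge k$, the capped model of that state obeys the same inequalities.

In an unlucky state, let $H/2+Y_j$ be the estimate of action 1 after its $j$th play. For $k<j\le2k$, greediness, rule 2 and (8) give

$$Y_j\le\gamma(1-\hat q_j)Y_{j-1}+\frac{\gamma H}2\bar X_j+402\epsilon\hat q_j+b(k)+\frac\epsilon H\le(1-\chi_j)Y_{j-1}-\frac{qD}{10},$$

where $\chi_j=1-\gamma(1-\hat q_j)\in[q/4,5q]$. Hence $Y_j+D/50\le(1-\chi_j)(Y_{j-1}+D/50)$, and

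$$Y_{2k}\le-D/50+He^{-qk/4}\le-D/100<-2\epsilon.$$

Action 1 is never played in that state again. □

This proves Theorem 1(c). We can now find the best rate attainable with each standard form of bonus.

**Corollary 1** *Let $M=\infty$ and fix $\alpha>0$. With the best choice of $\beta$ or $m$, the sample complexity is as follows, up to logarithmic factors.*

| Bonus | Sample complexity |
|---|---|
| $\beta/k^\alpha$, $\alpha\le1/2$ | $SA\,(H^2/\epsilon)^{1/\alpha}$ |
| $\beta/k^\alpha$, $1/2\le\alpha\le1$ | $SA\,H^{2+1/\alpha}/\epsilon^2$ |
| $\beta/k^\alpha$, $\alpha>1$ | $SA\,(H^3/\epsilon^2)(H^2/\epsilon)^{1-1/\alpha}$ |
| $H\cdot\mathbf 1[k<m]$ | $SA\,H^5/\epsilon^3$ |

**Proof:** In the first three rows, let $\beta^*$ be $H$, $\epsilon(H/\epsilon)^{2\alpha}$ and $(\epsilon/H)(H^3/\epsilon^2)^\alpha$, respectively. Some $\beta=\tilde O(\beta^*)$ is admissible. Conversely, a finite bound requires $\beta=\Omega(\beta^*)$, by Proposition 6 at $k=1$, $\lceil H^2/\epsilon^2\rceil$ and $\lfloor cH^3/\epsilon^2\rfloor$, respectively.

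For $\alpha\le1$, the area above $\eta$ is $\tilde O(\eta(\beta/\eta)^{1/\alpha})$. Proposition 5 matches this at the last $k$ with $b(k)\ge400\epsilon/H$. For $\alpha>1$, the area is $O(H(\beta/H)^{1/\alpha})$. Proposition 5 matches this at the last $k$ with $b(k)=H$.

In the last row, Proposition 6 forces $m>cH^3/\epsilon^2$, and Proposition 5 applies at $k=m-1$. The upper bound is in Section 5.4. □

### 6.3 Frozen Models

We now consider frozen RTDP-RMAX and $R_{\max}$. The next MDP records which successors appeared among the first $m$ outcomes of one action. It then makes the learner exhaust the unexplored pairs behind the other successors. The frozen model keeps pointing at unexplored pairs that the true dynamics rarely reach.

**Proposition 7** *Let $p=100\epsilon/H^2$ and $K=\lceil400pm\rceil$. Suppose $m\ge C_1\ln S$ and $pm\ge C_1$ for a large absolute constant $C_1$. For every integer $\ell\ge2$, with $n=K\ell$, there is an MDP with $O(n\log n\log(Am))$ states having the following property. If it has at most $S$ states, the learner makes $\Omega(n^2A/p^2)$ mistakes on it with probability at least $1/2$.*

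**Proof:** All rewards will be at most $0.6$, so an estimate drops below $H$ when its pair becomes *known*, that is, at its $m$th try. Each state therefore plays actions $1,\dots,A$ in order, $m$ times each. Its value estimate is $H$ until it has had $\Gamma=Am$ visits.

Let $\bar Q_t$ and $\bar V_t$ be the optimal values of the current model, with unknown pairs worth $H$. These values decrease with $t$, so backups preserve $Q_t\ge\bar Q_t$. We assume that the first stay in every sink is long, so that its frozen model is a pure self-loop and (8) holds with $a=0$. A known link of level $v$ then has an estimate in $[vH,vH+3\epsilon]$.

*Step 1: components.* The start state is called the *hub*. A *trip* is the path between two consecutive visits to it. Let $B=\lfloor A/4\rfloor m$.

- A *counter* has only level-0 links, all to the same target. It is *full*, with estimate $H$, until its $\Gamma$th visit. Afterwards it is *empty*, with estimate at most $3\epsilon$.
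- A *switch* has $j<A$ level-0 links to $y$, followed by level-$\frac12$ links to $z$. It sends its first $jm$ visitors to $y$ and all later ones to $z$. If $y$ is the hub, we call it a *drain* of $jm$ trips. If $j=1$ and $z$ is the hub, we call it a *limiter*.

The hub is the first in a chain of *instructions*, which ends at a state $o$. Action 1 of an instruction is a level-$\frac12$ link to the next state of the chain. Unspecified actions are level-0 links to the hub. There are two kinds of instruction.

- In a *source* for $y$, actions $2,\dots,\lfloor A/4\rfloor+1$ are level-0 links to $y$.
- In a *top-up* of a counter, action 2 pays 0 and moves directly to that counter.

The first $m$ trips run through the whole chain. After that, each instruction in turn intercepts all trips until action 1 becomes its permanent greedy choice. A source sends exactly $B$ trips to $y$.

Suppose a top-up begins when its counter has had $x\le\Gamma-m$ visits. Once action 2 is known, its estimate is $\gamma H$ until it is backed up with the counter empty. It then falls below $H/2$ for good. So the top-up sends exactly $\Gamma-x+\xi$ trips to the counter, where $\xi=0$ for $R_{\max}$ and $\xi=1$ for RTDP-RMAX.

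*Step 2: gates.* A *stage* consists of three counters in series, followed by three drains of $\Gamma-B$ trips each. Its instructions top up the third, second and first counter, in that order.

Let $F=B+\xi$, and suppose $x\le3F$ trips entered the stage before these instructions. Since $3F\le\Gamma-m$, a total of $x+3(\Gamma-x+\xi)$ trips leave the third counter. The number that pass the drains is

$$\phi(x)=(3F-2x)_+.$$

On $[0,3F]$, $\phi(\phi(x))$ equals $F+4(x-F)$ clipped to $[0,3F]$. Take $2j+1$ stages in series, where $j$ is least with $4^j\ge2F$. They output $3F$, $F$ or $0$ trips according as the integer input is below, equal to or above $F$.

A *gate* is such a series, fed by a source and by a limiter through which all outside trips enter. If $\xi=1$, we append a drain of $2B$ trips. If $y$ outside trips arrive before the gate's instructions run, the input to the series is $B+\min\{y,m\}$. Hence, for either value of $\xi$:

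> The gate emits at least $B$ trips if $y=0$, and none if $y\ge1$. After its instructions finish, at most $m$ further trips ever pass through it.

This is a NOR gate with $O(\log(Am))$ states. Its output can be split uniformly at random between two gates. When it emits, both receive a trip except with probability $2^{1-m}$. By listing the instructions in topological order, we can evaluate any NOR circuit of fan-out two. Any AND/OR/NOT circuit can be put in this form with a number of gates linear in its size.

*Step 3: the MDP.* There are $n$ *middle* states, in $K$ blocks of $\ell$. Action 1 at $o$ pays $0.6$. It stays at $o$ with probability $1-p$, and otherwise lands on a uniform middle state. The other actions at $o$ are level-$0.6$ links to the hub.

Let $d=\lceil64\ln\ell\rceil$. Label the states of each block with words in $\{1,\dots,8\}^d$, any two of which agree in at most $d/4$ positions. Random words have this property with positive probability, by Hoeffding's inequality.

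For each block, position and letter, create $\ell$ counters that link to the hub, called *cells*. A middle state *owns* the $d\ell$ cells of its block that match its word. Its action 2 pays 0 and moves uniformly to one of them. Its other actions are level-$\frac12$ links to an input gate of its own.

The first $m$ trips all reach $o$, and each plays at most one link there. At their end, action 1 at $o$ has been played exactly $m$ times. Call a middle state *marked* if one of these plays landed on it. Exactly the marked states have sent trips to their input gates, and no cell has been visited through action 2. The first marked state of a block, if there is one, is its *leader*.

Call a cell *kept* if a leader owns it. A circuit of $O(nd)$ gates determines the leaders, by prefix ORs within each block, and then the kept cells. Give each cell five output gates, which emit into it exactly when it is not kept. Since $5B\ge\Gamma$, when all instructions have finished the kept cells are unvisited and all other cells are empty. The number of states is as claimed.

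*Step 4: the mistakes.* With probability at least $0.99$, the number $\nu$ of landings among the first $m$ plays lies in $[pm/2,2pm]$. The expected number of them that share a block with another is then at most $\nu^2/K\le\nu/200$. So, with probability at least $0.98$, also at least half of these landings are on leaders.

Repeating action 1 at $o$, with landing probability $p'$ and mean landing value $v$, is worth

$$G(p',v)=0.6H+\frac{\gamma p'(v-0.6H)}{1-\gamma+\gamma p'}.$$

While all kept cells are full, $\bar V_t\ge\gamma H$ on leaders and $\bar V_t\ge H/2$ on the other middle states. Therefore

$$Q_t(o,1)\ge G(p/2,\,0.7H)>0.6H+4\epsilon.$$

After the instructions finish, every trip reaches $o$. Once the links at $o$ are known, their estimates are at most $0.6H+3\epsilon$. The learner then plays action 1 until it lands, so its true value is at most

$$G(p,\ H/2+\epsilon/10)\le0.6H-8\epsilon.$$

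Since $V^*(o)\ge0.6H-\epsilon/10$, every such play is a mistake.

We claim that the kept cells stay full for $N=\lfloor nd\ell\,\Gamma/(16p)\rfloor$ of these plays. Condition on the first $m$ outcomes of $(o,1)$. By Chernoff bounds on the remaining outcome lists, the following hold except with probability $O(S)e^{-\Omega(m)}$.

1. For each non-leader, at most $3/8$ of the first $m$ outcomes of action 2 are kept cells. The expected fraction is at most $1/4$.
2. Among the first $m$ outcomes of action 2 at all middle states together, each cell appears at most $\Gamma/4$ times. The expected number is at most $m$.
3. Each leader appears at most $d\ell\Gamma/8$ times among the next $N$ outcomes of $(o,1)$. Among that many outcomes of its action 2, each cell appears at most $\Gamma/4$ times.

By the first statement, action 2 at a non-leader has an estimate below $H/2$ once it is known, so it is played at most $m$ times. A kept cell thus receives at most $\Gamma/4$ visits from non-leaders, $\Gamma/4$ from its leader, and $5m\le\Gamma/4$ through its output gates. It stays full.

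The failure probabilities sum to less than $1/2$. Since $\ell=n/K$ and $\Gamma/K\ge A/(800p)$, we have $N=\Omega(n^2A/p^2)$. □

**Proof of Theorem 2(b):** First suppose $m<C_1\ln S$, and let $v=1/(4C_1)$. Modify the MDP of Proposition 6 so that the safe actions pay $v/2$. Let action 1 pay 0 and move to the upper sink with probability $v$, and otherwise to the lower sink.

In each test state, the first $m$ outcomes of action 1 all miss the upper sink with probability $(1-v)^m\ge S^{-1/2}$. So with probability at least $0.9$ this happens in some test state. There, by (8), action 1 is abandoned after at most $m+1$ plays. Its true value is at least $\gamma vH-\epsilon/10>vH/2+\epsilon$, so as before the learner makes infinitely many mistakes.

If $C_1\ln S\le m\le cH^3/\epsilon^2$, Proposition 6 with $k=m$ shows that the sample complexity is unbounded.

In the remaining case, $m>cH^3/\epsilon^2$ and the hypotheses of Proposition 7 hold. Proposition 5 with $k=m-1$ gives the lower bound $\Omega(SAm/p)$, which is $\Omega(SAH^5/\epsilon^3)$.

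For the other term, let $n_1=c_2S/\ln^2(SAH/\epsilon)$ with $c_2$ a small constant. If $K>n_1/2$, then $m=\Omega(n_1/p)$, and the bound just obtained is $\Omega(n_1^2A/p^2)$. If $K\le n_1/2$, then $m\le S/p$, so the MDP of Proposition 7 with $\ell=\lfloor n_1/K\rfloor$ has at most $S$ states. It again gives $\Omega(n_1^2A/p^2)=\tilde\Omega(S^2AH^4/\epsilon^2)$.

The larger of the two lower bounds is $\tilde\Omega(N^*)$. □

## 7 Conclusion

Up to logarithmic factors, one curve decides whether a count-based bonus yields a PAC learner, and the area under the bonus decides its sample complexity. Because the bounds cover any schedule of additional backups, planning beyond one backup per timestep does not improve the worst case in this family. Freezing the model of RTDP-RMAX when a pair becomes known adds a term of order $S^2AH^4/\epsilon^2$.

Two questions remain open. Our lower bounds use a fixed order for ties and do not cover random tie-breaking. Our upper bounds, like those of Strehl et al., require that estimates never increase, so they do not cover the variants that accept every backup.
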